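\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P}

\begin{document}

\title[Finite length of proximal sequences]{Finite Length of Proximal Sequences for $n$-Pseudomonotone Equilibrium Problems in Hadamard Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Starting from the work of Khatibzadeh and Mohebbi \cite{km} on equilibrium problems in Hadamard spaces, we ask which cycles of a pseudomonotone bifunction must be excluded for the proximal point algorithm to travel a finite distance. The theory of self-contracted curves gives finite length when cycles of all lengths are excluded. First we show that, on a bounded part of a locally compact and geodesically complete Hadamard space, excluding finitely many lengths is enough. Then we prove that on a Hadamard manifold of any finite dimension it is enough to exclude triangles: every bounded proximal sequence of a $3$-pseudomonotone bifunction has finite length, for arbitrary regularization parameters. Next, we show that singularities change this number. On the Euclidean cone of angle $\Theta$, $n$-pseudomonotonicity forces finite length if and only if $n\pi>\Theta$. Finally, we obtain length estimates depending only on the dimension for variational inequalities and differential equations that have no potential.
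\end{abstract}
\maketitle

\section{\bf Introduction}

Let $(X,d)$ be a Hadamard space, that is, a complete CAT(0) space (see \cite{bh}). We write $[x,y]$ for the geodesic segment from $x$ to $y$, and $(1-t)x\oplus ty$ for its point at distance $td(x,y)$ from $x$. For $x,y,z\in X$ and $t\in[0,1]$,
\begin{gather}
d((1-t)z\oplus tx,(1-t)z\oplus ty)\leq td(x,y),\label{bus}\\
d^2((1-t)x\oplus ty,z)\leq(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y).\label{cn}
\end{gather}
In particular the closed balls $B(x,r)$ are convex. The space is \emph{proper} if these balls are compact, which here is the same as local compactness. It is \emph{geodesically complete} if every nonconstant geodesic extends to a line. Hadamard manifolds, which we always take finite dimensional, have both properties. The quasi-linearization of \cite{bn} is
$$\langle\overrightarrow{ab},\overrightarrow{ce}\rangle=\tfrac12\{d^2(a,e)+d^2(b,c)-d^2(a,c)-d^2(b,e)\}.$$
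In $\R^m$ it equals the scalar product $(b-a)\cdot(e-c)$.

Let $K\subset X$ be nonempty, closed and convex, and let $f:K\times K\to\R$. The solution set of the equilibrium problem is
$$S(f,K)=\{x\in K:\ f(x,y)\geq0\ \text{for all }y\in K\}.$$
We use the following conditions from \cite{km}.

\smallskip
\noindent $P1$: $f$ vanishes on the diagonal.\\
$P2$: every $f(\cdot,y)$ is upper semicontinuous.\\
$P3$: every $f(x,\cdot)$ is convex and lower semicontinuous.\\
$P4^\bullet$ ($\theta$-undermonotonicity): $f(x,y)+f(y,x)\leq\theta d^2(x,y)$ on $K\times K$.\\
$P4_n$ ($n$-pseudomonotonicity): for all $x_1,\dots,x_n\in K$,
$$f(x_1,x_2)\geq0,\ \dots,\ f(x_{n-1},x_n)\geq0\ \Longrightarrow\ f(x_n,x_1)\leq0.$$

For $n\geq2$, let $\PP_n$ be the class of bifunctions, on any such $K$, that satisfy $P1$, $P2$, $P3$ and $P4_n$. By $P1$ we have $\PP_{n+1}\subset\PP_n$. Condition $P4_2$ is pseudomonotonicity, and $f$ is \emph{cyclic pseudomonotone} if $P4_n$ holds for every $n$.

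A \emph{proximal sequence} of $f$ is a sequence with $x_0\in X$ and $x_k\in K$ for $k\geq1$, such that
\begin{equation}\label{ppa}
f(x_k,y)+\lambda_{k-1}\langle\overrightarrow{x_{k-1}x_k},\overrightarrow{x_ky}\rangle\geq0,\qquad\forall y\in K.
\end{equation}
The parameters $\lambda_k>0$ are arbitrary. Our results concern every sequence that satisfies \eqref{ppa}; for existence see \cite{is,km}. The \emph{length} of the sequence is $\sum_k d(x_{k-1},x_k)$.

Convergence of \eqref{ppa} for pseudomonotone bifunctions was proved by Iusem and Sosa \cite{is} in Hilbert spaces and by Khatibzadeh and Mohebbi \cite{km} in Hadamard spaces. Their estimates control the sum of the \emph{squares} of the steps. The conditions $P4_n$ come from \cite{kma}, where convergence of the algorithm is studied under cyclic hypotheses. They are recalled in \cite[Section 3]{km}, but the convergence theorems of \cite{km} use only $n=2$.

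At the other end of the scale, finite length follows from known results. If $f$ is cyclic pseudomonotone, the inequalities $f(x_{k+1},x_k)\geq0$ give $f(x_k,x_l)\leq0$ for $1\leq k<l$. By Lemma \ref{step} below, the sequence is then \emph{self-contracted} in the sense of \cite{dls}: $d(x_j,x_l)\leq d(x_i,x_l)$ for $i\leq j\leq l$. Bounded self-contracted curves have finite length in $\R^m$ \cite{mp,dddl}, in Riemannian manifolds \cite{dddr}, and in proper geodesically complete Hadamard spaces \cite{zo,loz} (see also \cite{oh}). The application to the proximal algorithm for a convex function is in \cite{dddl}. Finite length is also known under the weaker inequality
\begin{equation}\label{rough}
d(x_j,x_l)\leq d(x_i,x_l)+\mu\, d(x_i,x_j),\qquad i\leq j\leq l,
\end{equation}
when $\mu$ is small enough \cite{ddd,dt}. Local compactness cannot be dropped, even for convex minimization \cite{gu}.

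We ask whether a \emph{finite} $n$ already forces finite length, and which $n$ is needed. This question seems not to have been considered, even in $\R^m$. We prove the following.
\begin{itemize}
\item[(a)] On each bounded subset of a proper geodesically complete Hadamard space, some finite $n$ suffices (Theorem \ref{general}).
\item[(b)] On every Hadamard manifold, $n=3$ suffices (Theorem \ref{manifold}).
\item[(c)] On the Euclidean cone of angle $\Theta\geq2\pi$, the least sufficient $n$ is $\lfloor\Theta/\pi\rfloor+1$ (Theorem \ref{cone}).
\end{itemize}
By (c), the number $3$ in (b) is optimal and no universal $n$ works in (a). The sequences in (b) need not satisfy \eqref{rough} for any prescribed $\mu<1$ (Remark \ref{notsc}).

Section 2 reduces finite length to an auxiliary property. Sections 3, 4 and 5 verify this property, by three different arguments, and prove (a), (b) and (c). Section 6 contains applications. From now on $X$ is a proper Hadamard space. We close this section with three lemmas. The first is contained in Corollary 1.7 and Theorem 2.5 of \cite{km}.

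\begin{lemma}\label{exist}
Let $f\in\PP_2$. A point $x\in K$ lies in $S(f,K)$ if and only if $f(y,x)\leq0$ for all $y\in K$. Moreover, $S(f,C)\neq\varnothing$ for every nonempty compact convex $C\subset K$.
\end{lemma}

For a finite nonempty $A\subset K$ we denote by $y(A)$ a solution of the equilibrium problem on the closed convex hull of $A$. Since balls are convex,
\begin{equation}\label{yA}
f(y(A),x)\geq0\quad\text{and}\quad d(y(A),x)\leq\diam A,\qquad\forall x\in A.
\end{equation}

\begin{lemma}\label{step}
Let \eqref{ppa} hold and let $y\in K$. If $f(x_k,y)\leq0$, then
$$d^2(x_k,y)+d^2(x_{k-1},x_k)\leq d^2(x_{k-1},y).$$
In particular, $d(x_k,y)>d(x_{k-1},y)$ implies $f(x_k,y)>0$.
\end{lemma}

\begin{proof}
Inequality \eqref{ppa} is the same as
\begin{equation}\label{ppa2}
d^2(x_k,y)+d^2(x_{k-1},x_k)\leq d^2(x_{k-1},y)+\frac2{\lambda_{k-1}}f(x_k,y),
\end{equation}
and both assertions follow.
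\end{proof}

The third lemma is a Fej\'er argument of the usual kind.

\begin{lemma}\label{converge}
Every bounded proximal sequence of $f\in\PP_3$ converges. If $S(f,K)\neq\varnothing$, every proximal sequence is bounded, and its limit lies in $S(f,K)$ provided $\sum1/\lambda_k=\infty$.
\end{lemma}

\begin{proof}
If $S(f,K)$ is empty and the sequence is bounded, replace $K$ by its intersection with a ball containing the sequence. So in all cases we may take $p\in S(f,K)$. Then $f(x_k,p)\leq0$, the distance $d(x_k,p)$ is nonincreasing, and $\sum|f(x_k,p)|/\lambda_{k-1}<\infty$ by \eqref{ppa2}.

Suppose that $\sum1/\lambda_k=\infty$. Along a subsequence, $f(x_k,p)\to0$ and $x_k\to x$. By $P2$, $f(x,p)\geq0$. Since $f(p,y)\geq0$, condition $P4_3$ gives $f(y,x)\leq0$ for all $y\in K$. Thus $x\in S(f,K)$, so $d(x_k,x)$ is nonincreasing and tends to $0$.

Suppose that $\sum1/\lambda_k<\infty$, and let $x$ be a cluster point. By $P2$ and compactness, $f(x_k,x)$ is bounded above. Hence \eqref{ppa2} shows that $d^2(x_k,x)$ converges, and its limit is $0$.
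\end{proof}

\section{\bf An Auxiliary Property}

In this section we study finite pieces of proximal sequences that are very long compared with their diameter. We show that if such pieces always contain much smaller pieces of the same kind, then they cannot exist.

\begin{definition}
An \emph{$n$-chain} consists of a bifunction $f\in\PP_n$ and a finite sequence $P=(x_a,\dots,x_b)$ in its domain $K$, with $a<b$, such that for $a<k\leq b$ we have $x_{k-1}\neq x_k$ and \eqref{ppa} holds with some $\lambda_{k-1}>0$. We put
$$L(P)=\sum_{k=a+1}^bd(x_{k-1},x_k),\qquad D(P)=\diam P,\qquad\rho(P)=\frac{L(P)}{D(P)}.$$
Subchains consist of consecutive terms. A subchain is \emph{terminal} if it ends with the index $b$.

A \emph{long family at $o\in X$} is a sequence of $n$-chains $P_j$, each with its own bifunction, such that $\max_{x\in P_j}d(x,o)\to0$ and $\rho(P_j)\to\infty$. It \emph{concentrates} if, along a subsequence, there are subchains $Q_j$ of $P_j$ with
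$$\rho(Q_j)\to\infty\quad\text{and}\quad D(Q_j)/D(P_j)\to0.$$
\end{definition}

The next proof extracts from a long chain a large configuration of points that $X$ cannot contain. This general strategy is due to Zolotov \cite{zo}, whose extraction uses self-contractedness. The way we exclude the configuration, by extending geodesics, is that of \cite[Lemma 11]{loz}.

\begin{theorem}\label{reduction}
Let $X$ be geodesically complete, $n\geq3$ and $o\in X$. Suppose that every long family of $n$-chains at $o$ concentrates. Then there are $r,C>0$ such that $L(P)\leq C\,D(P)$ for all $n$-chains in $B(o,r)$. Consequently, every proximal sequence of an $f\in\PP_n$ that converges to $o$ has finite length.
\end{theorem}

\begin{proof}
The second assertion follows by applying the first to finite pieces of a tail of the sequence, after deleting consecutive repetitions. If the first assertion fails, there is a long family at $o$. We omit the index $j$, and we pass to subsequences and discard finitely many $j$ freely.

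We claim that for each $s\geq0$ there are a long family $P$ at $o$ and points $z_1,\dots,z_s$, depending on $j$, such that:
\begin{itemize}
\item[(i)] each $d(z_i,\cdot)$ is nonincreasing along $P$;
\item[(ii)] $D(P)\leq d(z_s,x)\leq\dots\leq d(z_1,x)\leq1$ for all $x\in P$;
\item[(iii)] $d(z_i,z_l)\geq d(z_i,x)-\frac12d(z_l,x)$ for $i<l$ and all $x\in P$.
\end{itemize}

The claim gives a contradiction. Fix $j$ and $x\in P$, and extend $[x,z_i]$ to a unit speed geodesic $\sigma_i:[0,1]\to X$. For $i<l$ put $t=d(x,z_l)>0$. By (ii) and (iii),
$$d(\sigma_i(t),\sigma_l(t))\geq d(z_i,z_l)-(d(z_i,x)-t)\geq t/2.$$
So $d(\sigma_i(1),\sigma_l(1))\geq1/2$ by \eqref{bus}. For large $s$ this is impossible in the compact ball $B(o,2)$.

The claim is clear for $s=0$. Assume it for $s$, and put $M=\sqrt{\rho(P)}$. Then $M\to\infty$, and we may assume $M>2$.

\emph{Step 1: a piece on which the distances to the $z_i$ hardly change.} Cut off from $P$ its shortest terminal subchain with $\rho\geq M$. Repeat this on the remaining chain, which ends at the first point of the piece just cut off, as long as possible. Every piece $J$ satisfies
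\begin{equation}\label{terminal}
L(T)\leq M\,D(T)\quad\text{for each proper terminal subchain }T\text{ of }J.
\end{equation}
Since its first step has length at most $D(J)$, we get $M\leq\rho(J)\leq M+1$. The final remainder has length at most $MD(P)\leq L(P)/2$. So the pieces have total length at least $M^2D(P)/2$.

The function $\sum_id(z_i,\cdot)$ decreases by at most $sD(P)$ along $P$. Hence there is a piece $J$ along which its decrease $\delta$ satisfies
$$\delta\leq\frac{2s}{M^2}L(J)\leq\frac{2s(M+1)}{M^2}D(J)\leq\frac{D(J)}{10}.$$
By (i), each $d(z_i,\cdot)$ oscillates by at most $\delta$ on $J$.

\emph{Step 2: a small long subchain.} Let $J''$ be the shortest terminal subchain of $J$ with $D(J'')\geq D(J)/2$. Let $J'$ be the part of $J$ up to the first point of $J''$. Removing the first step of $J''$ and using \eqref{terminal}, we get $L(J'')\leq(1+M/2)D(J)$. So $L(J')\geq(M/2-1)D(J)$, and the chains $J'$ form a long family at $o$. It concentrates by hypothesis. We obtain subchains $Q$ of $J'$ with $\rho(Q)\to\infty$ and $D(Q)\leq D(J)/20$.

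\emph{Step 3: a new point.} Put $y=y(Q)$. All points of $Q$ are within $D(J)/20$ of $y$, while some point of $J''$ is at distance at least $D(J)/4$ from $y$. Let $z$ be the first term of $J$ after $Q$ with $d(z,y)\geq D(J)/4$. By Lemma \ref{step}, $f(z,y)>0$. For $x\in Q$ we have $f(y,x)\geq0$, so $P4_3$ gives $f(x,z)\leq0$. Therefore $d(z,\cdot)$ is nonincreasing along $Q$. Moreover, for $x\in Q$ and $i\leq s$,
$$D(Q)\leq\tfrac15D(J)\leq d(z,x)\leq D(P)$$
and
$$d(z_i,z)\geq d(z_i,x)-\delta\geq d(z_i,x)-\tfrac12d(z,x).$$
Thus (i)--(iii) hold for $Q$ and $z_1,\dots,z_s,z$.
\end{proof}

In Sections 4 and 5 we verify concentration by contradiction, starting from the following lemma.

\begin{lemma}\label{prepare}
Let $P_j$ be a long family that does not concentrate. Put $D_j=D(P_j)$ and $p_j=y(P_j)$. Then there are $\varepsilon>0$, numbers $\eta_j\to0$ and, for large $j$, subchains $P_j'$ of $P_j$ such that:
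\begin{itemize}
\item[(i)] $L(P_j')/D_j\to\infty$, and all steps of $P_j'$ have length at most $\eta_jD_j$;
\item[(ii)] $d(p_j,\cdot)$ is nonincreasing along $P_j'$, with total decrease at most $\eta_jD_j$;
\item[(iii)] every subchain of length at least $D_j$ has diameter at least $\varepsilon D_j$.
\end{itemize}
\end{lemma}

\begin{proof}
If no $\varepsilon$ satisfied (iii) for all subchains of $P_j$ and all large $j$, the family would concentrate. Now put $N_j=\lfloor\sqrt{\rho(P_j)}\rfloor-1$. Since no step exceeds $D_j$, the chain $P_j$ contains $N_j$ subchains without common steps, each of length between $N_jD_j$ and $(N_j+1)D_j$. By \eqref{yA}, $P4_2$ and Lemma \ref{step}, the function $d^2(p_j,\cdot)$ is at most $D_j^2$ on $P_j$, and each step decreases it by at least the square of the step length. On one of the $N_j$ subchains it decreases by at most $D_j^2/N_j$. This subchain satisfies (i) and (ii) with $\eta_j=N_j^{-1/2}$.
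\end{proof}

The \emph{time} of a term of $P_j'$ will mean the length of $P_j'$ up to that term, divided by $D_j$.

\section{\bf Geodesically Complete Spaces}

In this section $X$ is geodesically complete. For $o\in X$, let $N(o)$ be the largest number of points of $B(o,2)$ with mutual distances at least $1/8$. By compactness, $N(o)$ is bounded on bounded sets.

\begin{lemma}\label{blocks}
Let $N=N(o)$ and $n\geq2N$. Let $P$ be an $n$-chain in $B(o,1)$ with $D=D(P)\leq1$. Then $P$ splits into at most $N$ blocks of consecutive terms, each of diameter at most $D/2$.
\end{lemma}

\begin{proof}
We first recall why $X$ is locally doubling (compare \cite{ln}). Fix $x\in P$. By extending geodesics, write each $w\in P$ as $(1-D)x\oplus Dw'$ with $w'\in B(o,2)$. By \eqref{bus}, a $D/8$-separated subset of $P$ has at most $N$ points. Taking a maximal one, we partition the points of $P$ into at most $N$ sets $A_i$ of diameter at most $D/4$. Put $y_i=y(A_i)$.

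Let $k_0$ be the first index of $P$. Given $k_l$, define $i_l$ by $x_{k_l}\in A_{i_l}$. Let $k_{l+1}$ be the first $k>k_l$ with $d(x_k,y_{i_l})>D/4$, if there is one. The indices $k_l$ split $P$ into blocks, and the block starting at $k_l$ lies in $B(y_{i_l},D/4)$. By \eqref{yA} and Lemma \ref{step},
$$f(y_{i_{l+1}},x_{k_{l+1}})\geq0,\qquad f(x_{k_{l+1}},y_{i_l})>0.$$
If there were more than $N$ blocks, then $i_l=i_{l'}$ for some $0\leq l<l'\leq N$. The $2(l'-l)\leq n$ points
$$y_{i_{l'}},\ x_{k_{l'}},\ y_{i_{l'-1}},\ x_{k_{l'-1}},\ \dots,\ y_{i_{l+1}},\ x_{k_{l+1}}$$
would then contradict $P4_n$.
\end{proof}

\begin{theorem}\label{general}
Let $X$ be a proper geodesically complete Hadamard space and let $Y\subset X$ be closed and bounded. If $n>2\max_{o\in Y}N(o)$, then every proximal sequence in $Y$ of a bifunction in $\PP_n$ has finite length.
\end{theorem}

\begin{proof}
Let $P_j$ be a long family at $o\in Y$, and put $N=N(o)$. Choose integers $s_j\to\infty$ with $N^{s_j}\leq\rho(P_j)/2$. Apply Lemma \ref{blocks} to $P_j$, then to each block with more than one term, and so on, $s_j$ times. We get at most $N^{s_j}$ blocks of diameter at most $2^{-s_j}D(P_j)$. The steps between blocks have total length at most $N^{s_j}D(P_j)\leq L(P_j)/2$. So some block $Q_j$ has $L(Q_j)\geq D(P_j)$, and hence $\rho(Q_j)\geq2^{s_j}$. Thus the family concentrates. Now use Lemma \ref{converge} and Theorem \ref{reduction}.
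\end{proof}

If the isometry group of $X$ acts cocompactly, then $N(o)$ is bounded on $X$, and one $n$ serves for all bounded sequences.

\section{\bf Hadamard Manifolds}

The bound in Theorem \ref{general} grows with the dimension. To reach $n=3$ we use the following consequence of $P4_3$, which resembles path independence in choice theory \cite{pl}.

\begin{lemma}\label{segment}
Let $f\in\PP_3$ and let $A,A'\subset K$ be finite and nonempty. Then there is $q\in[y(A),y(A')]$ with $f(x,q)\leq0$ for all $x\in A\cup A'$.
\end{lemma}

\begin{proof}
Let $q$ solve the equilibrium problem on $[y(A),y(A')]$. For $x\in A$ we have $f(q,y(A))\geq0$ and $f(y(A),x)\geq0$, so $f(x,q)\leq0$. The same argument applies to $A'$.
\end{proof}

The main step is to show that a bounded Euclidean curve with the corresponding property cannot keep moving. Let $\mathcal E$ be the countable family of nonempty finite unions of intervals $[s,t]$ with rational $0\leq s<t$. In the rest of this section, $\conv$ denotes the Euclidean convex hull.

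\begin{lemma}\label{curve}
Let $\varepsilon>0$. No $1$-Lipschitz curve $\gamma$ from $[0,\infty)$ to the closed unit ball of $\R^m$ has both of the following properties.
\begin{itemize}
\item[(i)] $\diam\gamma([t,t+2])\geq\varepsilon$ for all $t\geq0$.
\item[(ii)] There are points $y_E\in\conv\gamma(E)$, $E\in\mathcal E$, such that for all $E,F\in\mathcal E$ some $q\in[y_E,y_F]$ makes $|\gamma-q|$ nonincreasing on each component of $E$ and on each component of $F$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a recurrent curve on a sphere.} Suppose that the set $\mathcal G$ of such curves is nonempty. It is compact for locally uniform convergence, by the Arzel\`a--Ascoli theorem and a diagonal argument for the points $y_E$. It is invariant under the shift $\gamma\mapsto\gamma(\cdot+1)$. Birkhoff's theorem states that a continuous self-map of a nonempty compact metric space has a recurrent point (see \cite[Chapter 1]{fu}). So we may choose $\gamma\in\mathcal G$ with $\gamma(t_i)\to\gamma(0)$ for some $t_i\to\infty$. For this curve,
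\begin{equation}\label{rec}
\text{if $h:\R^m\to\R$ is continuous and $h\circ\gamma$ is monotone, then $h\circ\gamma$ is constant.}
\end{equation}

Let $p$ be a cluster point of $y_{[0,i]}$ as $i\to\infty$. By (ii) with $E=F$, the function $|\gamma-p|$ is nonincreasing, hence constant. Translate so that $p=0$. Since $p$ lies in the closed convex hull of the curve, the affine hull $W$ of the curve is a linear subspace. By (i), the constant $|\gamma|$ is positive. The monotonicity in (ii) now says that $q\cdot\gamma'\geq0$ a.e.\ on $E\cup F$.

\emph{Step 2: a generic circle of hyperplanes.} Let $T$ be the set of $t$ at which $\gamma'(t)$ exists and is nonzero. It has positive measure. For $t\in T$, the vectors $\gamma(t),\gamma'(t)\in W$ are nonzero and orthogonal. So
$$\Delta_t(a_1,a_2)=(a_1\cdot\gamma(t))(a_2\cdot\gamma'(t))-(a_2\cdot\gamma(t))(a_1\cdot\gamma'(t))$$
is a nonzero polynomial on $W\times W$. By Fubini's theorem we can fix $a_1,a_2\in W$ with $\Delta_t(a_1,a_2)\neq0$ for a.e.\ $t\in T$. These vectors span a plane. Let $\Sigma$ be its unit circle. For $a\in\Sigma$ put
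$$U_a=\{t\geq0:\ a\cdot\gamma(t)>0\},\qquad C_a=\{q\in W:\ q\cdot\gamma'\geq0\text{ a.e.\ on }U_a\}.$$
Each $C_a$ is a closed convex cone. The derivative of the Lipschitz function $a\cdot\gamma$ vanishes a.e.\ on the zero set of that function. Also, $a\cdot\gamma(t)=a\cdot\gamma'(t)=0$ implies $\Delta_t(a_1,a_2)=0$. Hence, for \emph{every} $a\in\Sigma$, we have $\gamma'=0$ a.e.\ outside $U_a\cup U_{-a}$.

If $q\in C_a\cap C_{-a}$, it follows that $q\cdot\gamma$ is nondecreasing. By \eqref{rec} it is constant, so $q\perp W$ and $q=0$. More generally,
\begin{equation}\label{cones}
C_a\cap C_b=\{0\}\quad\text{for all $b$ in a neighbourhood of $-a$ in $\Sigma$.}
\end{equation}
Otherwise there are $b_i\to-a$ and unit vectors $q_i\in C_a\cap C_{b_i}$ converging to some $q$. Each $t\in U_{-a}$ lies in $U_{b_i}$ for large $i$. So $q\in C_a\cap C_{-a}$, which is impossible.

\emph{Step 3: an odd locally constant map.} For each $a\in\Sigma$ with $U_a\neq\varnothing$, choose an increasing sequence $E_i^a\in\mathcal E$ with union $U_a$. Since $a\cdot y_{E_i^a}>0$, the unit vectors $u_i(a)=y_{E_i^a}/|y_{E_i^a}|$ are defined. Replacing $E_i^a$ by a subsequence, we may assume that $u_i(a)\to u(a)$.

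Suppose that $U_a$ and $U_b$ are nonempty. Every point of $[y_{E_i^a},y_{E_i^b}]$ is a positive multiple of a point of $[u_i(a),u_i(b)]$. So by (ii), the latter segment contains a point $q_i$ with $q_i\cdot\gamma'\geq0$ a.e.\ on $E_i^a\cup E_i^b$. Taking a cluster point of $q_i$, we get
\begin{equation}\label{meets}
[u(a),u(b)]\cap C_a\cap C_b\neq\varnothing.
\end{equation}
With $b=a$ this gives $u(a)\in C_a$. If $U_a$ is empty, then $C_a=W$. Thus no $C_a$ equals $\{0\}$. By \eqref{cones}, no $C_{-a}$ equals $W$. Therefore all the sets $U_a$ are nonempty, and $u$ is defined on all of $\Sigma$.

By \eqref{cones} and \eqref{meets}, we have $0\in[u(a),u(b)]$, that is, $u(b)=-u(a)$, for all $b$ in a neighbourhood of $-a$. Since $a$ is arbitrary, $u$ is locally constant, and hence constant on the circle $\Sigma$. This contradicts $u(-a)=-u(a)$ and $|u(a)|=1$.
\end{proof}

Now let $X$ be an $m$-dimensional Hadamard manifold and let $o\in X$. Identify $X$ with $\R^m$ by normal coordinates at $o$. Then $|v-w|\leq d(v,w)$, and $d(v,w)/|v-w|\to1$ as distinct points $v,w$ tend to $o$.

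\begin{lemma}\label{hull}
There is $c>0$ such that, for every finite nonempty $A\subset B(o,1)$, the closed geodesic convex hull of $A$ lies within Euclidean distance $c(\diam A)^2$ of $\conv A$.
\end{lemma}

\begin{proof}
Choose $c$ so that the Riemannian Hessians of the functions $x\mapsto e\cdot x$, $|e|=1$, are bounded below by $-2c$ on $B(o,1)$. Fix $w\in A$. By \eqref{cn}, the function $e\cdot x+c\,d^2(w,x)$ is geodesically convex on this ball. Hence
$$e\cdot y\leq\max_{x\in A}e\cdot x+c(\diam A)^2$$
for every $y$ in the geodesic hull and every unit vector $e$. This is the assertion.
\end{proof}

\begin{theorem}\label{manifold}
Let $X$ be a Hadamard manifold, and let $f$ be $3$-pseudomonotone and satisfy $P1$, $P2$ and $P3$. Then, for arbitrary $\lambda_k>0$, every bounded proximal sequence of $f$ has finite length. If $S(f,K)\neq\varnothing$, this holds for every proximal sequence.
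\end{theorem}

\begin{proof}
By Lemma \ref{converge} and Theorem \ref{reduction}, it suffices to show that every long family $P_j$ of $3$-chains at a point $o$ concentrates. Suppose not, and take $P_j'$, $D_j$ and $\varepsilon$ from Lemma \ref{prepare}. Note that $D_j\to0$.

Let $w_j$ be the first point of $P_j'$, and put $\psi_j(x)=(x-w_j)/D_j$. Let $\gamma_j$ be the piecewise linear curve that passes through $\psi_j(x)$ at the time of $x$, for each term $x$ of $P_j'$. These curves are $1$-Lipschitz and lie in the unit ball, and their domains exhaust $[0,\infty)$. Along a subsequence they converge locally uniformly to a curve $\gamma$. By parts (i) and (iii) of Lemma \ref{prepare}, $\gamma$ has property (i) of Lemma \ref{curve}.

For $E\in\mathcal E$, let $A_j(E)$ be the set of terms of $P_j'$ with time in $E$. It is nonempty for large $j$. The points $y(A_j(E))$ lie in $B(w_j,D_j)$. By a diagonal argument we may assume that $\psi_j(y(A_j(E)))\to y_E$ for every $E$. After rescaling, the error in Lemma \ref{hull} is $O(D_j)$. Therefore $y_E\in\conv\gamma(E)$.

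Given $E,F\in\mathcal E$, let $q_j$ be the point provided by Lemma \ref{segment} for $A_j(E)$ and $A_j(F)$. Let $q$ be a cluster point of $\psi_j(q_j)$. By Lemma \ref{hull}, applied to two-point sets, $q$ lies on the Euclidean segment $[y_E,y_F]$. By Lemma \ref{step}, no step that ends at a time in $E\cup F$ increases $d(q_j,\cdot)$. Dividing by $D_j$ and passing to the limit, we find that $|\gamma-q|$ is nonincreasing on the components of $E$ and of $F$. So $\gamma$ also has property (ii), contrary to Lemma \ref{curve}.
\end{proof}

\begin{corollary}\label{euclid}
For each $m$ there is a constant $C_m$ such that $L(P)\leq C_mD(P)$ for every $3$-chain in $\R^m$. If $f\in\PP_3$ and $p\in S(f,K)$, then every proximal sequence satisfies
$$\sum_{k=1}^\infty|x_k-x_{k-1}|\leq(2C_m+1)\,|x_0-p|.$$
\end{corollary}

\begin{proof}
The preceding proof verifies the hypothesis of Theorem \ref{reduction} at $o=0$. A homothety carries any $3$-chain to a $3$-chain in $B(0,r)$ with the same $\rho$. This gives the first assertion. For the second, the sequence stays in $B(p,|x_0-p|)$, and its first step has length at most $|x_0-p|$.
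\end{proof}

\section{\bf Euclidean Cones}

For $\Theta\geq2\pi$, let $X_\Theta$ be the cone with apex $o$, points $(r,\phi)$ with $r>0$ and $\phi\in\R/\Theta\mathbb Z$, and metric
\begin{equation}\label{conemetric}
d^2((r,\phi),(r',\phi'))=r^2+r'^2-2rr'\cos\min\{|\phi-\phi'|,\pi\}.
\end{equation}
Here $|\phi-\phi'|$ is the distance in $\R/\Theta\mathbb Z$. This is a proper geodesically complete Hadamard space \cite{bh}, and $X_{2\pi}=\R^2$. Each set $\Pi_\beta=\{(r,\phi):|\phi-\beta|<\pi/2\}$ is convex and isometric to an open Euclidean half-plane.

\begin{proposition}\label{positive}
If $n\pi>\Theta$, then every long family of $n$-chains in $X_\Theta$, at any point, concentrates.
\end{proposition}

\begin{proof}
Suppose not. Take $P_j'$, $p_j$ and $\varepsilon$ from Lemma \ref{prepare}, and let $f_j$ be the bifunction of $P_j$. Dilating the cone, we may assume that $D_j=1$. We may also assume that $P_j\subset B(o,4)$. Indeed, if its first point $w$ has $d(o,w)>3$, we restrict $f_j$ to the part of its domain in the Euclidean disc $B(w,1)$, and move this disc isometrically so that $d(o,w)=3$.

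Along a subsequence, $p_j\to p$, and the geodesic polygons through $P_j'$, parametrized by length, converge locally uniformly to a curve $\gamma$. We have $\diam\gamma([t,t+2])\geq\varepsilon$ for all $t$. By Lemma \ref{prepare}(ii), $\gamma$ lies in $\Gamma=\{x:d(p,x)=R\}$ for some $R>0$.

The set $\Gamma$ is a simple closed curve. This is clear if $p=o$. If $p=(s,0)$ and $R\leq s$, it is a Euclidean circle. If $p=(s,0)$ and $R>s$, it is a Euclidean circle cut open, whose ends $(R-s,\pm\pi)$ are joined by the arc $r=R-s$, $\pi\leq\phi\leq\Theta-\pi$. By \eqref{conemetric}, $d(p,\cdot)$ is $C^1$ away from $o$ and $p$, with a unit gradient that also depends continuously on $p$.

Lift $\gamma$ to a real function $\sigma$ through a covering $\R\to\Gamma$. We say that $w\in\Gamma$ is crossed forward, respectively backward, if a lift $\tilde w$ satisfies $\sigma(t)<\tilde w<\sigma(t')$ for some $t<t'$, respectively $t>t'$.

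\emph{Claim.} Let $w\neq o$ be crossed, and let $\tau$ be the unit tangent to $\Gamma$ at $w$ in the direction of crossing. Then there are steps of $P_j'$ whose endpoints $w_j$ tend to $w$ and whose directions tend to $\tau$.

Let $\nu$ be the gradient of $d(p,\cdot)$ at $w$, and let $\eta>0$. Choose a flat open disc $U$ about $w$, of radius less than $\eta$, on which $|\nabla d(p_j,\cdot)-\nu|<\eta$ for large $j$. Choose $t<t'$ with $\gamma([t,t'])\subset U$ and $\tau\cdot(\gamma(t')-\gamma(t))>0$. Regard the steps of $P_j'$ in this time interval as vectors $v$. Let $\delta_v\geq0$ be the decrease of $d(p_j,\cdot)$ along $v$. Then $\sum_v\delta_v\to0$, while $\sum_v\tau\cdot v$ has a positive limit. So for large $j$ some step has $\delta_v<\eta\,\tau\cdot v$. For this step,
$$\tau\cdot v>0\quad\text{and}\quad|\nu\cdot v|\leq\delta_v+\eta|v|\leq2\eta|v|.$$
Letting $\eta\to0$ slowly proves the claim.

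Suppose that $w$ is as in the claim, that $w$ and $w'$ lie in a common $\Pi_\beta$, and that $w_j'\in P_j'$ tend to $w'$. Then \eqref{ppa} gives
\begin{equation}\label{behind}
\tau\cdot(w'-w)<0\ \Longrightarrow\ f_j(w_j,w_j')>0\ \text{ for large }j.
\end{equation}

If $\sigma$ is not monotone, all points of some arc of $\Gamma\setminus\{o\}$ are crossed in both directions. Take two nearby points of this arc, and at each use the direction that points away from the other. Then \eqref{behind} contradicts $P4_2$. So $\sigma$ is monotone. It is unbounded, because $\gamma$ does not converge. Hence all points of $\Gamma$ are crossed in the same direction.

If $p=o$, take $n$ equally spaced points on $\Gamma$. Since $\Theta/n<\pi$, \eqref{behind} applies to each of them and its predecessor. This contradicts $P4_n$.

If $p=(s,0)\neq o$, then $\Gamma\cap\Pi_0$ contains an arc of angle greater than $\pi$ of the Euclidean circle about $p$. Choose on this arc the vertices of an acute triangle. Then \eqref{behind} applies to each vertex and its predecessor on that circle. This contradicts $P4_3$, which holds because $n>\Theta/\pi\geq2$.
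\end{proof}

The example for the converse satisfies all the hypotheses of the convergence theorem \cite[Theorem 5.2]{km} when $\lambda>8$.

\begin{proposition}\label{negative}
Let $n\geq2$, $\Theta\geq n\pi$ and $K=B(o,1/2)\subset X_\Theta$. There is a continuous $f\in\PP_n$ on $K$, satisfying $P4^\bullet$ with $\theta=8$ and $S(f,K)=\{o\}$, with the following property. For every $\lambda>0$ and $x_0\in K\setminus\{o\}$, there is a proximal sequence from $x_0$, with $\lambda_k\equiv\lambda$, that converges to $o$ and has infinite length.
\end{proposition}

\begin{proof}
The complement of $\Pi_\beta$ is closed and convex. So the distance to it,
$$b_\beta(r,\phi)=r\cos\min\{|\phi-\beta|,\pi/2\},$$
is convex and $1$-Lipschitz. Put $h(r)=r^2$. For $x=(r,\phi)\in K$ define
$$\beta(x)=\phi-\arccos\frac{h(r)}r,\qquad f(x,y)=r^2\big(b_{\beta(x)}(y)-h(r)\big),$$
and let $f(o,\cdot)=0$. Then $f$ is continuous and satisfies $P1$ and $P3$. Also $f(x,o)<0$ for $x\neq o$, so $S(f,K)=\{o\}$.

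\emph{Condition $P4_n$.} Suppose that $x_{n+1}=x_1$ and $f(x_i,x_{i+1})\geq0$ for $1\leq i\leq n$, with strict inequality for $i=n$. If some $x_i$ were $o$, its predecessor would be $o$, and so would all the points, which is impossible. Write $x_i=(r_i,\phi_i)$. The inequality $b_{\beta(x_i)}(x_{i+1})\geq h(r_i)$ means that $r_{i+1}\geq h(r_i)$ and $\phi_{i+1}\equiv\beta(x_i)+\alpha_i$, where
$$|\alpha_i|\leq\arccos\frac{h(r_i)}{r_{i+1}}<\frac\pi2.$$
The first inequality is strict for $i=n$. Put $\delta_i=\alpha_i-\arccos(h(r_i)/r_i)$. Then $\delta_i\equiv\phi_{i+1}-\phi_i$ and $\delta_i>-\pi$. So $\sum\delta_i$ is a multiple of $\Theta$ that exceeds $-n\pi\geq-\Theta$. Hence $\sum\delta_i\geq0$.

On the other hand, let $g(a,s)=\partial_s\arccos(a/s)=a/(s\sqrt{s^2-a^2})$. Both $g(\cdot,s)$ and $h$ are increasing. Therefore, whichever of $r_i$ and $r_{i+1}$ is larger,
$$\delta_i\leq\int_{r_i}^{r_{i+1}}g(h(r_i),s)\,ds\leq\int_{r_i}^{r_{i+1}}g(h(s),s)\,ds.$$
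The first inequality is strict for $i=n$, and the integrals on the right add up to $0$. So $\sum\delta_i<0$, a contradiction.

\emph{Condition $P4^\bullet$.} Let $\ell=d(x,y)$, and let $r$ be the larger of the two radii. If $\ell\geq r^2/4$, then $f(x,y)+f(y,x)\leq2r^2\ell\leq8\ell^2$. Otherwise both radii are at least $7r/8$, so their squares exceed $\ell$. Then $[x,y]$ lies in $\Pi_{\beta(x)}\cap\Pi_{\beta(y)}$. In flat complex coordinates along this segment,
$$f(x,y)+f(y,x)=(V(x)-V(y))\cdot(y-x),\qquad V(se^{i\phi})=s^2e^{i(\phi-\arccos s)}.$$
For $s\leq1/2$, the derivative of $V$ has norm at most $3s+s^2/\sqrt{1-s^2}<2$. So the sum is at most $2\ell^2$.

\emph{The proximal sequence.} For $x=(r,\phi)\in K$, let $x^-$ be obtained by moving $x$ a distance $r^2/\lambda$ in $\Pi_{\beta(x)}$, directly away from the boundary line. The convex function $F=f(x,\cdot)+\frac\lambda2d^2(x^-,\cdot)$ is defined on all of $X_\Theta$ and has zero gradient at $x$. So $x$ minimizes it, and \eqref{cn} gives $F(y)\geq F(x)+\frac\lambda2d^2(x,y)$. This is \eqref{ppa2} with $x_{k-1}=x^-$ and $x_k=x$.

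We have $d^2(o,x^-)=r^2+cr^4$, where $c=2/\lambda+1/\lambda^2$. The map $x\mapsto x^-$ commutes with rotations. Hence every point of $K\setminus\{o\}$ equals $x^-$ for some $x\in K\setminus\{o\}$. This gives a proximal sequence from $x_0$ with
$$r_{k-1}^2=r_k^2(1+cr_k^2),\qquad d(x_{k-1},x_k)=r_k^2/\lambda.$$
The first relation forces $r_k\to0$, so $\prod(1+cr_k^2)=\infty$. Therefore $\sum r_k^2=\infty$, and the length is infinite.
\end{proof}

\begin{theorem}\label{cone}
Let $\Theta\geq2\pi$ and $n\geq2$. All bounded proximal sequences of all bifunctions in $\PP_n$ on $X_\Theta$ have finite length if and only if $n\pi>\Theta$.
\end{theorem}

\begin{proof}
Sufficiency follows from Lemma \ref{converge}, Theorem \ref{reduction} and Proposition \ref{positive}. Necessity is Proposition \ref{negative}.
\end{proof}

\begin{remark}\label{notsc}
In Proposition \ref{negative}, a step at a small radius $r$ changes $\phi$ by $r/\lambda+O(r^2)$ and changes $r$ by $O(r^3)$. After a full turn the sequence is within $O(r^2)$ of where that turn began. So \eqref{rough} fails for every $\mu<1$.

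For any given $\mu<1$, the failure persists on a smooth surface. Take $\Theta=3\pi$ and a small $\eta>0$. Smooth the cone inside $r<\eta/2$ to a rotationally symmetric Hadamard surface. Replace $h$ by $\eta+(r-\eta)^2$, also in the definition of $\beta$, and put
$$f(x,y)=(r-\eta)^2\big(\max\{b_{\beta(x)}(y),\eta\}-h(r)\big)\qquad(r>\eta),$$
with $f(x,\cdot)=0$ for $r\leq\eta$. The maximum equals $\eta$ near the smoothed part, so it is still convex. The proof of $P4_3$ is unchanged, with the disc $r\leq\eta$ in place of $o$, and the steps are constructed in the same way. As $\eta\to0$, the mutual distances of any fixed number of terms tend to those in the cone. Thus \eqref{rough} fails for small $\eta$, although Theorem \ref{manifold} applies.
\end{remark}

\begin{problem}
The constant $C_m$ in Corollary \ref{euclid} comes from a compactness argument, and we have no explicit bound for it. How does it grow with $m$? Also, can the least $n$ in Theorem \ref{general} be read from the spaces of directions, as it can for cones?
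\end{problem}

\section{\bf Applications to Variational Inequalities and Differential Equations}

We end with two consequences of Corollary \ref{euclid}.

1. Let $K\subset\R^m$ be closed and convex, and let $A:K\to\R^m$ be continuous. Put $f(x,y)=A(x)\cdot(y-x)$. Then $S(f,K)$ is the solution set of the variational inequality for $A$, and \eqref{ppa} is the classical proximal point method. Condition $P4_3$ holds if $A$ is $3$-cyclically monotone, that is, if $f(x,y)+f(y,z)+f(z,x)\leq0$. It is preserved when $A$ is multiplied by a positive continuous function. For all these operators, whatever the parameters, the total distance travelled by the method is at most $(2C_m+1)\,{\rm dist}(x_0,S(f,K))$.

This extends the estimate of \cite{dddl} for convex functions to problems without a potential. For example, the rotation of the plane by $\pi/3$ is $3$-cyclically monotone \cite{as}. It is not even $4$-pseudomonotone, because $f(x,ix)=\frac{\sqrt3-1}2|x|^2$.

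2. Let $A$ be locally Lipschitz on an open convex set $\Omega\subset\R^m$, and suppose that $A(x)\cdot(y-x)$ satisfies $P4_3$ on $\Omega$. Let $u:[0,T]\to\Omega$ solve $u'=-A(u)$. Choose a compact convex neighbourhood $K\subset\Omega$ of $u([0,T])$. For small time steps, the implicit Euler approximations stay in $K$, satisfy \eqref{ppa}, and converge uniformly to $u$. Since length is lower semicontinuous,
$$\int_0^T|u'(t)|\,dt\leq C_m\diam u([0,T]).$$
In particular, every bounded forward orbit has finite length and converges. The circular orbits of the rotation by $\pi/2$ show that monotonicity of $A$ would not suffice.

\end{document}
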